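# STRONG LAWS FOR THE PLANAR EMPIRICAL MEASURE AND THE AFFINE CURVATURE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent uniform points in the unit square, the strong law of Einmahl & Ruymgaart [8] is carried over from rectangles to a modulus taken over all sets, with a convex window of area $cn^{-1}\log n$. A transition occurs at $c=\frac12$, and above it the modulus is governed by the affine curvature flow of the window. The same flow gives the almost sure constant in the Leighton–Shor matching theorem for every norm on the plane. Both formulas contain one universal constant, which is not evaluated.

*AMS subject classifications:* Primary 60F15; Secondary 60D05, 53E10.
*Key words and phrases:* empirical measure, oscillation modulus, minimax matching, affine curvature flow.

## 1. INTRODUCTION AND NOTATION

Consider independent points $X_1,X_2,\dots$, uniform on $[0,1]^2$, and let $\mu_n$ be the empirical measure of the first $n$. Area is written $|A|$ and the Euclidean norm $\|v\|$. Extending Mason, Shorack & Wellner [11], Einmahl & Ruymgaart [8] studied the bandwidths

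$$h_n=(cn^{-1}\log n)^{1/2},\qquad c\in(0,\infty).\tag{1.1}$$

They showed that the supremum of $|\mu_n(R)-|R||/h_n^2$ over rectangles with sides at most $h_n$ tends a.s. to $\beta_c^+-1$, where $\beta_c^+>1$ solves $\beta(\log\beta-1)+1=1/c$. Thus the moving window density estimator is not uniformly consistent for any $c$.

How much of this oscillation belongs to the sample rather than to the estimator? Fix a convex body $K$, that is, a compact convex set with nonempty interior. Let each $X_i$ be spread over $X_i+hK$ by its own kernel, which may depend on the whole sample. By the marriage theorem, the smallest supremum that such an estimator can have is

$$\Omega_n(h)=\sup_A\frac{\mu_n(A)}{|A+hK|},\tag{1.2}$$

where $A$ runs over *all* nonempty compact sets.

When $K$ is the unit ball of a norm, we also consider the least $h=M_n$ for which $\mu_n$ and the uniform distribution have a coupling supported on $\{y-x\in hK\}$. Up to $O(n^{-1/2})$ this is the minimax grid matching length. Leighton & Shor [10] proved that it has order $n^{-1/2}(\log n)^{3/4}$.

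Both quantities turn out to be governed by the *affine curvature flow*, which moves $\partial K$ inward with normal speed $(\text{curvature})^{1/3}$. We use the following facts from Sapiro & Tannenbaum [13] and Andrews [2]. Every convex body $K$ has a unique evolution $K_s$, $0<s<T_K$, that is smooth, has positive curvature, and tends to $K$ in the Hausdorff metric as $s\downarrow0$. It shrinks to a point as $s\uparrow T_K<\infty$. The flow commutes with translations and with linear maps of determinant 1, and $(\lambda K)_s=\lambda K_{s\lambda^{-4/3}}$. Let $T_K(v)$ be the time at which $|K_s|=v$.

Theorem 5.1 shows, for $|K|=1$, that $\Omega_n(h_n)$ has an explicit a.s. limit, which exceeds 1 exactly when $c<\frac12$. For $c>\frac12$ it gives

$$\Omega_n(h_n)=1+\exp\Big\{-\big(\alpha^{-1}T_K(\tfrac1{2c})+o(1)\big)(c\log n)^{2/3}\Big\}\quad\text{a.s.}\tag{1.3}$$

Theorem 5.2 shows, for every norm, that

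$$n^{1/2}M_n/(\log n)^{3/4}\to(\alpha/(2T_K))^{3/4}\quad\text{a.s.}\tag{1.4}$$

The constant $\alpha\in(0,\infty)$ is universal. It follows that, among unit balls of given area, ellipses are the worst for matching.

The sharp asymptotics of $M_n$ for the Euclidean norm are the subject of recent work by Cheng, Otto & Palmieri [6] and Cheng, Otto, Palmieri & Wachtel [7], following [12]. They pass to a white noise isoperimetric problem for polygons and linearize it geometrically. No novelty is claimed here for the existence of the Euclidean constant, although our proof does not use their results. For average matching costs see [3]. As far as I know, the law (1.3), the dependence on the norm in (1.4), and the role of the flow are new.

The idea that monotonicity, affine invariance and a semigroup property single out this flow is due to Alvarez, Guichard, Lions & Morel [1]. Calder & Smart [5] found the same flow in convex hull peeling.

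We end this section with the fluctuation theorem on which everything rests. A *path* is a polygonal line $\gamma=(x_0,\dots,x_N)$, with repeated vertices allowed. It has $\#\gamma=N$ edges, length $L(\gamma)$ and chord $z_\gamma=x_N-x_0$. Put

$$p_K(v)=\max_{k\in K}\det(k,v),\qquad L_K(\gamma)=\sum_i p_K(x_i-x_{i-1}).$$

Let $w_\gamma$ be the winding number function of $\gamma$ closed by its chord. If $\gamma$ is cut into consecutive pieces $\gamma_i$, and the *skeleton* $\Gamma$ joins their endpoints, then

$$w_\gamma=\sum_i w_{\gamma_i}+w_\Gamma\ \text{ a.e.},\qquad \int|w_\gamma|\le\int w_\gamma^2\le L(\gamma)^2.\tag{1.5}$$

The last bound holds because $|w_\gamma(x)|$ is at most half the number of crossings of either coordinate line through $x$.

Let $\xi$ be planar white noise and $W(\gamma)=\int w_\gamma\,d\xi$, in a version continuous in the vertices. Events $F_t$ hold *nearly surely* (n.s.) if $t^{-4/3}\log P(F_t^c)\to-\infty$ as $t\to\infty$. In n.s. statements, the given points and paths lie within distance $\exp(Bt^{4/3})$ of the origin, with $B$ arbitrary but fixed. The letter $C$ denotes constants that may change from line to line.

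**THEOREM 1.1.** *There is a universal $\alpha\in(0,\infty)$ such that, with $N(s)=\exp(st^{4/3}/\alpha)$, the following holds for every convex body $K$, $s\in(0,T_K)$ and $\delta>0$.*

(a) *N.s., every path with $\#\gamma\le N(s)$ satisfies*

$$W(\gamma)\le t\{L_K(\gamma)-p_{K_s}(z_\gamma)+\delta(L(\gamma)+\#\gamma)\}.$$

(b) *There is a $C_0$ such that, n.s., any two points are joined by a path with $\#\gamma\le N(s)$, $L(\gamma)\le C_0\|z_\gamma\|$ and*

$$W(\gamma)\ge t\{L_K(\gamma)-p_{K_s}(z_\gamma)-\delta(\|z_\gamma\|+N(s))\}.$$

## 2. THE UNIVERSAL CONSTANT

Moving the vertices of a triangle in the unit disc by at most $\eta$ changes $W$ by a Gaussian variable of variance at most $C\eta$. Kolmogorov's criterion, scaling and triangulation therefore give

$$|W(\gamma)-W(\gamma')|\le HNr\eta^{1/4}\tag{2.1}$$

for all $N$-edge paths in a given disc of radius $r\ge1$ whose corresponding vertices are within $\eta$. Here $P(H>u)\le2e^{-u^2/C}$.

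**LEMMA 2.1.** *Let $m\ge1$. Let $\mathcal C$ be a compact set of paths from $0$ with length at most 1 and $N\le e^m$ edges. Let $g$ be continuous on $\mathcal C$, and put $M=E\max_{\mathcal C}(W+g)$. There is a random variable $\Xi$ with $E\Xi\le C\sqrt m$ and $P(\Xi>C\sqrt m)\le e^{-m}$ such that*

$$\Big|\max_{\gamma\in\mathcal C}\{W(x+lO\gamma)+lg(\gamma)\}-lM\Big|\le\Xi\,(l+e^{-m})$$

*for all rotations $O$, all $\|x\|\le e^m$ and all $0\le l\le e^m$. The constant $C$ is absolute.*

PROOF. For fixed $(x,l,O)$ with $l>0$, the maximum divided by $l$ has the law of $\max(W+g)$. By (1.5) and Gaussian concentration, it differs from $M$ by more than $u$ with probability at most $2e^{-u^2/2}$. On the range $l\ge e^{-20m}$, (2.1) reduces the parameters to a net of $e^{Cm}$ points, with error at most $H$. For smaller $l$, (2.1) gives $|W(x+lO\gamma)|\le2He^{-m}$ and $|M-\max g|\le CN$. Take for $\Xi$ the largest deviation on the net plus $C(H+1)$. Q.E.D.

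For $b\ge0$ and $\theta\in(0,1]$ define, with maxima over paths from $0$ having $2^\ell$ edges,

$$f_\ell(b)=E\max_{L(\gamma)=1}\{W(\gamma)+b\|z_\gamma\|\},\qquad \phi_\ell(\theta)=E\max_{L(\gamma)\le1,\ z_\gamma=(\theta,0)}W(\gamma).$$

The function $f_\ell$ is nondecreasing, and $f_\ell(b)-b$ is nonnegative and nonincreasing. The sequence $F_\ell=f_\ell(0)$ is nondecreasing, and $0<F_\ell\le C2^\ell$ for $\ell\ge1$.

Let $m\ge\ell$. By Lemma 2.1, all paths with $\#\gamma\le2^\ell$ and $\|x_0\|,L(\gamma)\le e^m$ satisfy

$$W(\gamma)+b\|z_\gamma\|\le f_\ell(b)L(\gamma)+\Xi(L(\gamma)+e^{-m}).\tag{2.2}$$

Likewise, if $\|x\|\le e^m$ and $l=\|y-x\|/\theta\le e^m$, then $x$ and $y$ are joined by a path with

$$\#\gamma=2^\ell,\qquad L(\gamma)\le l,\qquad W(\gamma)\ge l\phi_\ell(\theta)-\Xi(l+e^{-m}).\tag{2.3}$$

Each application has its own $\Xi$. Finally, if $b\le e^m$, there is a $\theta\in(0,1]$ with

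$$\phi_\ell(\theta)+b\theta\ge f_\ell(b)-C\sqrt m.\tag{2.4}$$

To see this, put $\eta=e^{-4m}$, shrink the maximizing path by $1-\eta$, and move its endpoint to an $\eta$-net of nonzero points of the unit disc. By (2.1) this costs at most $C(H+1)$. The maximum for a given endpoint $z$ has mean $\phi_\ell(\|z\|)+b\|z\|$. Gaussian concentration over the net gives (2.4).

**LEMMA 2.2.** *For $k,\ell\ge1$,*

$$|F_{k+\ell}-f_\ell(F_k)|\le C\sqrt{k+\ell}.\tag{2.5}$$

*If $1\le\ell\le m$ and $a=f_\ell(b)\le b'\le e^m$, then*

$$f_\ell(b')-b'\le(a/b')^{1/3}(a-b)+C(b'/a)^{1/3}\sqrt m.\tag{2.6}$$

PROOF. For (2.5), let $m$ be a large fixed multiple of $k+\ell$. Cut a path of length 1 with $2^{k+\ell}$ edges into $2^k$ pieces with $2^\ell$ edges each. Apply (2.2) with $b=0$ to the skeleton and with $b=F_k$ to the pieces. Adding and taking expectations gives $F_{k+\ell}\le f_\ell(F_k)+C\sqrt m$.

Conversely, take $\theta$ from (2.4) with $b=F_k$. Let $\Gamma$ maximize $W$ among paths from $0$ with $2^k$ edges and length $\theta$, so that $EW(\Gamma)=\theta F_k$. Replace each edge by the path in (2.3). The resulting $\gamma$ has length at most 1, and

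$$EW(\gamma)\ge\theta F_k+\phi_\ell(\theta)-C\sqrt m\ge f_\ell(F_k)-C\sqrt m.$$

By (2.2), $EW(\gamma)\le F_{k+\ell}+C\sqrt m$.

For (2.6), put $\lambda=(b'/a)^{2/3}\ge1$ and $D=\mathrm{diag}(1,\lambda)$. Since $\|Dv\|^2-v_1^2=\lambda^2(\|v\|^2-v_1^2)$ and $\|Dv\|\ge\|v\|$, we have

$$\|Dv\|-v_1\le\lambda^2(\|v\|-v_1).$$

Hence each path in the definition of $\phi_\ell(\theta)$ has $L(D\gamma)\le\theta+\lambda^2(1-\theta)$, and also $L(D\gamma)\le\lambda$. The process $W(D\gamma)$ has the law of $\sqrt\lambda\,W(\gamma)$. So (2.2), rescaled by $\lambda$, yields

$$\sqrt\lambda\,\phi_\ell(\theta)\le a\lambda^2(1-\theta)+(a-b)\theta+C\lambda\sqrt m.$$

Divide by $\sqrt\lambda$, note that $a\lambda^{3/2}=b'$, and apply (2.4) at $b'$. Q.E.D.

**THEOREM 2.1.** *The limit of $F_m^{4/3}/m$ exists in $(0,\infty)$.*

PROOF. By (2.5), $F_{2m}\le2F_m+C\sqrt m$, so $F_m\le Cm$.

Let $m$ be large and $m\le m'\le2m$. Put $\ell=\lfloor m^{9/10}\rfloor$, $k=\lfloor m/\ell\rfloor$ and $k'=\lceil m'/\ell\rceil\le3k$. Define $u_0=0$, $u_{j+1}=f_\ell(u_j)$ and $v_j=u_j^{4/3}$. Since $f_\ell$ is 1-Lipschitz, (2.5) gives, for $j\le3k$,

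$$|u_j-F_{j\ell}|\le Cm^{3/5},\qquad u_j\le Cm,\qquad|v_j-F_{j\ell}^{4/3}|\le Cm^{14/15}.\tag{2.7}$$

The increments of $u_j$ are nonnegative and nonincreasing, so $u_j/j$ is nonincreasing. For $1\le j<i<3k$, (2.6) with $b=u_j$ and $b'=u_i$ gives

$$u_i^{1/3}(u_{i+1}-u_i)\le u_{j+1}^{1/3}(u_{j+1}-u_j)+Cm^{13/15}.$$

Both $u_{j+1}/u_j$ and $u_{i+1}/u_i$ are at most $1+1/j$. By the mean value theorem,

$$v_{i+1}-v_i\le(1+1/j)(v_{j+1}-v_j)+Cm^{13/15}.$$

Choose $j\in[\sqrt k,k-1]$ with $v_{j+1}-v_j\le v_k/(k-\lceil\sqrt k\rceil)$, and sum over $k\le i<k'$:

$$v_{k'}\le(1+Ck^{-1/2})(k'/k)v_k+Cm^{29/30}.$$

Write $y_m=F_m^{4/3}/m$. By (2.7) and monotonicity of $F_m$,

$$1+y_{m'}\le(1+Cm^{-1/30})(1+y_m).$$

Iterating along $m,2m,4m,\dots$ extends this to all $m'\ge m$, with a larger $C$. Hence $y_m$ has a finite limit.

For positivity we use tent functions, an idea going back to Shor [14]. Let $I$ run over the 4-adic subintervals of $[0,1]$ of generations $0,\dots,J-1$, and put $\varepsilon=J^{-1/2}$. For signs $\sigma=(\sigma_I)$, let $\gamma_\sigma$ be the graph of

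$$g_\sigma=\varepsilon\sum_I\sigma_I\,\mathrm{dist}(\cdot,I^c).$$

It has at most $4^J$ edges. Its length is at most $\sqrt2$, because the derivatives of the tents are orthogonal. Moreover,

$$E(W(\gamma_\sigma)-W(\gamma_{\sigma'}))^2=\int|g_\sigma-g_{\sigma'}|\ge\frac\varepsilon3\sum{}'|I|^2,$$

where the sum is over the maximal intervals with $\sigma_I\ne\sigma'_I$, and $|I|$ is length. Indeed, the tent on $I$ has integral $|I|^2/4$, and its descendants together have at most a third of that.

Let $Y_\sigma=\sqrt{\varepsilon/8}\sum_I|I|\,G_{I,\sigma}$, where there is one independent standard normal variable for each $I$ and each assignment of signs to $I$ and its ancestors. Then $E(Y_\sigma-Y_{\sigma'})^2\le\frac\varepsilon3\sum'|I|^2$. Choosing signs greedily from the top gives $E\max Y_\sigma\ge J\sqrt{\varepsilon/(8\pi)}$. The Sudakov–Fernique inequality and (2.2) now give $\sqrt2F_{2J}+C\sqrt J\ge J^{3/4}/\sqrt{8\pi}$. Q.E.D.

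Define $\alpha$ by $\lim F_m^{4/3}/m=\frac43\alpha\log2$. Choosing $k$ with $F_k\sim tr$ in (2.5), we obtain, for $s>0$ and $r\ge0$,

$$f_\ell(tr)/t\to(r^{4/3}+\tfrac43s)^{3/4}\qquad\text{if }\ell\sim\log_2N(s),\ t\to\infty.\tag{2.8}$$

## 3. THE AFFINE FLOW

Let $p,q$ be continuous, positively homogeneous functions on $\mathbb R^2$. In Theorem 1.1 replace $L_K(\gamma)$ by $\sum p(x_i-x_{i-1})$ and $p_{K_s}$ by $q$. Let $\mathsf A(p,q,s)$ be the resulting assertion (a), for all $\delta$ and $B$, with the bound on $\#\gamma$ rounded up to a power of 2. Let $\mathsf E(p,q,s)$ be assertion (b), with that bound rounded down. In these symbols we write $K$ for $p_K$. Four rules apply.

(R1) $\mathsf A$ survives increasing $p$ or decreasing $q$, and $\mathsf E$ survives the opposite changes. Both survive limits of $q$ that are uniform on the unit circle.

(R2) If $\mathsf A$ holds for finitely many $q$, it holds for their maximum. If $\mathsf E$ does, it holds for their minimum.

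(R3) For two convex bodies, both assertions survive a common translation or a common linear map of determinant 1.

(R4) $\mathsf A(p,q,s)$ and $\mathsf A(q,q',s')$ imply $\mathsf A(p,q',s+s')$, and likewise for $\mathsf E$.

The first two are immediate, and the third follows from the invariance of $\xi$ and of the determinant. For (R4) with $\mathsf A$, cut the path, apply the first assertion to the pieces and the second to the skeleton, and use (1.5). With $\mathsf E$, choose a path by the second assertion. Then replace each of its edges by the first assertion, with tolerance $\delta/C_0$.

**LEMMA 3.1.** *If $K$ is an ellipse and $0<s<T_K$, then $\mathsf A(K,K_s,s)$ and $\mathsf E(K,K_s,s)$ hold.*

PROOF. By (R3) we may take a centered disc of radius $r$. Then $K_s$ has radius $r_s=(r^{4/3}-\frac43s)^{3/4}$. Take $m=t^{3/2}$, so that n.s. $\Xi=O(t^{3/4})$. By (2.8), $f_\ell(tr_s)=tr+o(t)$, and (2.2) gives $\mathsf A$.

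By (2.4) there is a $\theta$ with $\phi_\ell(\theta)+tr_s\theta\ge tr-o(t)$. By (2.2), $\phi_\ell(\theta)\le F_\ell+o(t)$, and $F_\ell/t\to(\frac43s)^{3/4}<r$. Hence $\theta$ stays bounded away from $0$, and (2.3) gives $\mathsf E$. Q.E.D.

For smooth $K$, regard $p_K$ on the unit circle as a function of the angle. Then $\varrho_K=p_K+p_K''$ is the radius of curvature, and the flow reads

$$\partial_s\,p_{K_s}=-\varrho_{K_s}^{-1/3}.\tag{3.1}$$

**LEMMA 3.2.** *Let $\mathcal K$ be a family of convex bodies with $\varrho_K>0$, whose functions $p_K$ form a compact set in $C^3$ of the circle. For $\varepsilon>0$ define, on that circle,*

$$q^\pm=p_K-s(\varrho_K^{-1/3}\pm\varepsilon).$$

*There is an $s_0>0$ such that $\mathsf A(K,q^+,s)$ and $\mathsf E(K,q^-,s)$ hold for all $K\in\mathcal K$ and $0<s\le s_0$.*

PROOF. Fix a unit vector $e$. Let $\varrho<\varrho_K(e)$ be given by $\varrho^{-1/3}=\varrho_K(e)^{-1/3}+\varepsilon/2$. Use tangent and inner normal coordinates $(x,y)$ at the point of $K$ where $p_K(e)$ is attained. The ellipse

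$$S=\{x^2/a^2+(y-b)^2/b^2\le1\},\qquad b=a^2/\varrho,$$

lies above the parabola $y=x^2/(2\varrho)$. Hence $S\subset K$ for a small $a$ depending only on $\mathcal K$ and $\varepsilon$. Lemma 3.1 and (R1) give $\mathsf A(K,S_s,s)$. For $s$ small, uniformly in $K$ and $e$,

$$p_{S_s}(e)=p_K(e)-s\varrho^{-1/3}+O(s^2)>q^+(e).$$

The inequality persists near $e$. A finite cover of the circle and (R2) prove $\mathsf A(K,q^+,s)$.

For the second assertion fix $e$ again and put $r=\varrho_K(e)$. Choose $\theta\in(0,1)$, depending only on $\mathcal K$, with $2\theta\max\varrho_K\le\min\varrho_K$. The equation

$$r\|v\|=\theta p_K(v)+(1-\theta)p_{K'}(v)$$

defines a convex body $K'$ with $\varrho_{K'}>0$ and $\varrho_{K'}(e)=r$. These bodies again form a compact family. For every path,

$$\theta(tL_K-W)=(trL-W)-(1-\theta)(tL_{K'}-W).$$

Take the path supplied by $\mathsf E$ for the disc of radius $r$, noting that $r_s\le r-sr^{-1/3}$. Bound the last bracket from below by the first assertion for $K'$, with $\theta\varepsilon/2$ in place of $\varepsilon$. This proves $\mathsf E(K,\tilde q,s)$ for

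$$\tilde q=p_K-\frac s\theta\Big\{r^{-1/3}-(1-\theta)\big(\varrho_{K'}^{-1/3}+\theta\varepsilon/2\big)\Big\}.$$

Since $\tilde q(e)<q^-(e)$, a finite cover and (R2) finish the proof. Q.E.D.

PROOF OF THEOREM 1.1. Suppose first that the evolution of $K$ is smooth and positively curved up to time $0$. Fix a small $\varepsilon>0$. By (3.1) and Lemma 3.2,

$$\mathsf A(K_u,K_{u+(1+\varepsilon)\tau},\tau)\quad\text{and}\quad\mathsf E(K_u,K_{u+(1-\varepsilon)\tau},\tau)$$

hold for all small $\tau$, uniformly for $u$ in a compact subset of $[0,T_K)$. Take $s/\tau$ to be an integer. Then (R4) gives $\mathsf A(K,K_{(1+\varepsilon)s},s)$ and $\mathsf E(K,K_{(1-\varepsilon)s},s)$. Let $\varepsilon\downarrow0$ and use (R1).

For general $K$, place the origin in its interior. Then $K_u\subset K\subset\lambda_uK_u$, with $\lambda_u\to1$ as $u\downarrow0$. Apply $\mathsf A$ to the inner body and $\mathsf E$ to the outer one. Their evolutions at time $s$ tend to $K_s$, so (R1) applies. Q.E.D.

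## 4. INEQUALITIES FOR THE POISSON PROCESS

From now on the origin is interior to $K$, so that $L\le CL_K$. Write $A^t=A+tK$.

Let $\mu$ be a unit Poisson process in the plane. Divide the plane into square *cells* of side $a\in[t^{5/6},2t^{5/6}]$. Let $\bar\mu$ spread the mass of each cell uniformly over that cell, and write its density as $1+\zeta$. Put $\zeta(A)=\int_A\zeta$ and $V(\gamma)=\int w_\gamma\zeta$.

**LEMMA 4.1.** *For each $t$ one can couple $\mu$ and $\xi$ so that, n.s., $|\zeta|\le t^{-1/8}$ and all paths satisfy*

$$|V(\gamma)|\le t^{7/8}\lceil\log_2\#\gamma\rceil L(\gamma),\tag{4.1}$$

$$|V(\gamma)-W(\gamma)|\le t^{-1}\lceil\log_2\#\gamma\rceil L(\gamma)+t^6\#\gamma.\tag{4.2}$$

PROOF. The bound on $\zeta$ fails in a given cell with probability at most $2\exp(-t^{17/12}/3)$, which suffices.

Repeatedly deleting alternate vertices writes $w_\gamma$ as a sum over $\#\gamma-1$ two-edge paths. These form $\lceil\log_2\#\gamma\rceil$ generations, each of total length at most $L(\gamma)$. So it is enough to treat a two-edge path, of length $L$ say.

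If $L\le t$, (4.1) follows from (1.5). If $L\ge t/2$, Bernstein's inequality gives $|V|\le C(L\sqrt m+m)$ outside probability $Ce^{-m}$. With $m=t^{3/2}$ this is $o(t^{7/8}L)$.

For (4.2) use a second grid, of side $b=t^3$. By Komlós, Major & Tusnády [9], a centered Poisson variable and a centered normal variable of variance $b^2$ can be coupled so that their difference exceeds $C\log b+x$ in modulus with probability at most $Ce^{-x/C}$. Couple the masses of $\mu$ and $\xi$ in this way, independently in the large squares.

In both $V$ and $W$, replace the integrand by the average of $w_\gamma$ over the large squares. This changes each integrand by a bounded function supported on area at most $C(L+b)b$. At most $C(L/b+1)^2$ large squares contribute to the remaining difference. Bernstein's inequality gives, outside probability $Ce^{-m}$,

$$|V-W|\le C\sqrt{(L+b)bm}+C\{(L/b+1)\sqrt m+m\}\log t=o(L/t+t^6).$$

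Apply these bounds on a net of $\exp(O(t^{4/3}))$ triangles. They extend to all triangles by (2.1) and the bound on $\zeta$. Q.E.D.

**LEMMA 4.2.** *Let $0<s<T_K$ and $0\le v<|K_s|$. Let $Q$ be a square containing $0$, of diameter at most $N(s)$. There is a $\delta>0$ such that, n.s., the following hold for all Lipschitz $u:Q\to[0,1]$, where $J(u)=t\int_Q\max_{k\in K}(-k\cdot\nabla u)$.*

(a) *If $u=0$ on $\partial Q$, then $\int_Qu\zeta\le(1-2\delta)J(u)-2t(v|\{u=1\}|)^{1/2}$.*

(b) *If $u=1$ on $\partial Q$, then $\int_Q(u-1)\zeta\le(1-2\delta)J(u)$.*

(c) *If $K=-K$ and $\zeta(Q)=0$, then $\int_Qu\zeta\le(1-2\delta)J(u)$.*

PROOF. Choose $\lambda<1$ such that $K^*=(\lambda K)_s$ exists and has area greater than $v$. Let $\varepsilon>0$ be small.

If $L(\gamma)\le2t^7$, then $|V(\gamma)|=o(t)L(\gamma)$, uniformly. Indeed, cut $\gamma$ into $O(t^6)$ pieces of length at most $t$, and apply (1.5) to the pieces and (4.1) to the skeleton.

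A longer path, of length at most $N(s)$, can be cut into pieces with lengths in $[t^7,2t^7]$. Apply (4.2) and Theorem 1.1(a) for $\lambda K$ to its skeleton. As $p_K$ is subadditive, we get in both cases

$$V(\gamma)\le t\{\lambda L_K(\gamma)-p_{K^*}(z_\gamma)+\varepsilon L(\gamma)\},\qquad L(\gamma)\le N(s).\tag{4.3}$$

Now let $\gamma$ be any path in $Q$. Cut it into $k=\max(\lceil\varepsilon^{-2}\rceil,\lceil L(\gamma)/N(s)\rceil)$ pieces of equal length, with skeleton $\Gamma$. Triangulating $\Gamma$ from its first vertex, (4.1) gives

$$|V(\Gamma)|\le2kt^{7/8}\min(N(s),L(\gamma))=o(t)L(\gamma).$$

Hence

$$V(\gamma)\le t\{\lambda L_K(\gamma)-L_{K^*}(\Gamma)+2\varepsilon L(\gamma)\}.$$

For closed $\Gamma$ we have $L_{K^*}(\Gamma)\ge2|K^*|^{1/2}(\int w_\Gamma)_+^{1/2}$. This is Wulff's isoperimetric inequality, summed over a decomposition into simple loops. By (1.5), $\int w_\Gamma\ge\int w_\gamma-\varepsilon^2L(\gamma)^2$. For small $\varepsilon$ and $\delta$, all closed paths in $Q$ therefore satisfy

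$$V(\gamma)\le(1-3\delta)tL_K(\gamma)-2t\Big(v\int w_\gamma\Big)_+^{1/2}.\tag{4.4}$$

If $K=-K$, then $p_{K^*}\ge0$, and $V(\gamma)\le(1-3\delta)tL_K(\gamma)$ for every path in $Q$.

Approximate $u$, uniformly and in $W^{1,1}$, by piecewise affine functions. For almost every level, the superlevel set $S$ of such a function is bounded in $Q$ by finitely many simple polygons and arcs $\gamma_i$. Orient them with $S$ on the left. By the coarea formula, $t\sum L_K(\gamma_i)$ integrates over the levels to $J$.

In (a) and (b) only closed polygons occur, apart from levels within the approximation error of $0$ or $1$. In (a), $1_S=\sum w_{\gamma_i}$ and $S\supset\{u=1\}$. In (b), $1_S-1=\sum w_{\gamma_i}$. Sum (4.4), integrate over the levels, and pass to the limit.

In (c), arcs with both ends on $\partial Q$ also occur. Let $H_i$ be the part of $Q$ to the left of the chord of such an arc. Then $1_S-\sum w_{\gamma_i}-\sum1_{H_i}$ has no jumps inside $Q$, so it is constant there. Either $H_i$ or $Q\setminus H_i$ consists of at most two triangles of diameter $O(\|z_{\gamma_i}\|)$. Since $\zeta(Q)=0$, (4.1) gives $|\zeta(H_i)|\le Ct^{7/8}L(\gamma_i)$. Thus $\zeta(S)\le(1-2\delta)t\sum L_K(\gamma_i)$, and we integrate as before. Q.E.D.

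For an open or closed set $A$, take

$$u(y)=(1-t^{-1}\inf\{r\ge0:y\in A^r\})_+.\tag{4.5}$$

Then $J(u)\le|Q\cap A^t\setminus A|$ and $|\int_Q(u-1_A)\zeta|\le t^{-1/8}|Q\cap A^t\setminus A|$. So, n.s.,

$$\zeta(A)\le(1-\delta)|A^t\setminus A|-2t\sqrt{v|A|}\qquad\text{if }A^t\subset Q,\tag{4.6}$$

$$-\zeta(A^c)\le|A^t\setminus A|\qquad\text{if }A^c\subset Q,\tag{4.7}$$

$$\bar\mu(A)\le|A^t\cap Q|\qquad\text{if }A\subset Q,\ K=-K,\ \zeta(Q)=0.\tag{4.8}$$

In the other direction, for every closed path,

$$\int\Big(\sup_{x\in(y-tK)\setminus\gamma}w_\gamma(x)-w_\gamma(y)\Big)dy\le tL_K(\gamma)+t^2|K|\,\#\gamma.\tag{4.9}$$

Indeed, $w_\gamma(x)-w_\gamma(y)$ is at most the number of edges that the segment from $x$ to $y$ crosses from left to right. An edge $e$ with vector $z$ can be so crossed only if $y\in e+t\{k\in K:\det(k,z)\ge0\}$. This set has area at most $tp_K(z)+t^2|K|$.

**LEMMA 4.3.** *Let $G$ be a convex polygon, oriented counterclockwise. Let $0<s<T_K$, $\delta>0$ and $R=t^7N(s)$. N.s. there is an open set $A$, within distance $O(R)$ of $0$, such that*

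$$|RG\setminus A|\le\delta R^2,\qquad|A^t|-\bar\mu(A)\le tR\,(L_{K_s}(\partial G)+\delta).$$

PROOF. Divide $\partial(RG)$ into $k$ segments of length $O(R/k)$. Replace each by the path of Theorem 1.1(b), with tolerance $\delta/(2L(\partial G))$. The resulting closed path $\gamma$ has length $O(R)$ and at most $kN(s)$ edges. By (1.5), $\int|w_\gamma-1_{RG}|\le CR^2/k$, which is at most $\delta R^2$ for a large fixed $k$. By Lemma 4.1,

$$tL_K(\gamma)-V(\gamma)\le tR\,(L_{K_s}(\partial G)+\delta/2+o(1)).$$

Let $A_j=\{x\notin\gamma:w_\gamma(x)\ge j\}$. Put $\zeta_j=\zeta(A_j)$ for $j\ge1$ and $\zeta_j=-\zeta(A_j^c)$ for $j\le0$. Then $\sum\zeta_j=V(\gamma)$, and (4.9) gives

$$\sum_j(|A_j^t\setminus A_j|-\zeta_j)\le tL_K(\gamma)-V(\gamma)+o(tR).$$

Every term is nonnegative, by (4.6) and (4.7) at a time $s'\in(s,T_K)$. Take $A=A_1$. Q.E.D.

## 5. THE STRONG LIMITS

We rescale the sample to $Q_n=[0,\sqrt n]^2$ and choose the cells to tile $Q_n$. Given $\mu(Q_n)=n$, the Poisson process in $Q_n$ is the rescaled sample. A monotone event is at most twice as probable for the sample as for $\mu$, because $n$ is a median of $\mu(Q_n)$. For a general event the factor is $O(\sqrt n)$.

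Two standard bounds are needed. A Poisson variable of mean $x$ is at least $y\ge x$ with probability at most $e^{-I(x,y)}$, where

$$I(x,y)=y\log(y/x)-y+x\ge2(\sqrt y-\sqrt x)^2.\tag{5.1}$$

The inequality follows by differentiating in $\sqrt y$. Next, let $Z=\max_g(\int g\,d\mu-\int g)$ over finitely many compactly supported $g$ with $0\le g\le b$ and $\int g^2\le1$. Bousquet's inequality [4], passed to the Poisson limit, states that

$$P\Big(Z>EZ+\sqrt{2x(1+2bEZ)}+bx/3\Big)\le e^{-x}.\tag{5.2}$$

**THEOREM 5.1.** *Let $K$ be a convex body of area 1 and let $h_n$ satisfy (1.1). Then*

$$\lim_{n\to\infty}\Omega_n(h_n)=\omega_c:=\sup_{x>0}\frac{x\beta_x^+}{(\sqrt x+\sqrt c)^2}\quad\text{a.s.}\tag{5.3}$$

*Here $\omega_c>1$ for $c<\frac12$, and $\omega_c=1$ otherwise. If $c>\frac12$, then a.s. $\Omega_n(h_n)>1$ for all large $n$, and*

$$\lim_{n\to\infty}\frac{-\log(\Omega_n(h_n)-1)}{(\log n)^{2/3}}=\frac{c^{2/3}}\alpha\,T_K\Big(\frac1{2c}\Big).\tag{5.4}$$

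PROOF. Letting $x\to\infty$ shows that $\omega_c\ge1$. Since $I(x,x\beta_x^+)=1$, we have $\omega_c>1$ exactly when $I(x,(\sqrt x+\sqrt c)^2)<1$ for some $x$. This expression is at least $2c$ by (5.1), and tends to $2c$ as $x\to\infty$. That proves the assertion on $\omega_c$.

The right sides of (5.3) and (5.4) are continuous in $c$. Put $t_0=\sqrt{c\log n}$. After rescaling, $\Omega_n(h_n)$ corresponds to

$$\Omega=\sup\mu(A)/|A^{t_0}|,$$

taken over nonempty finite sets $A\subset Q_n$.

*Upper bounds.* Let $t^2=c'\log n$ with $c'<c$. Call $A$ a *cluster* if it is a nonempty union of cells of $Q_n$ and $A^t$ is connected. Suppose that all clusters of diameter at most $\rho$ satisfy $\mu(A)\le\omega|A^t|$, where $\rho\ge t^{3/2}$. We claim that

$$\Omega\le\omega(1+Ct/\rho).\tag{5.5}$$

Summing over components removes the connectedness condition. Rounding to cells then gives $\mu(A)\le\omega|A^{t_0}|$ for all finite $A$ of diameter at most $\rho/2$. Cut a general $A$ by a uniformly shifted grid of mesh $\rho/4$, and sum over the pieces. A point $y\in A^{t_0}$ is counted at most as often as there are grid squares meeting $y-t_0K$. This number has mean at most $1+Ct/\rho$, which proves (5.5).

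A cluster with $|A|\le t^3$ has at most $t^{4/3}$ cells and diameter $O(t^{7/3})$. The number of these *small* clusters is therefore at most $n\exp(Ct^{4/3}\log t)=n^{1+o(1)}$. The Brunn–Minkowski inequality gives $|A^t|\ge(|A|^{1/2}+t)^2$. Also, $I(x,y)/y$ increases in $y\ge x$. Hence, for $\omega>\omega_{c'}$,

$$P(\mu(A)>\omega|A^t|)\le n^{-\omega/\omega_{c'}},\qquad P(\mu(A)>|A^t|)\le n^{-2c'}.\tag{5.6}$$

Use the first bound and (5.5) with $\rho=t^{3/2}$. This gives $\Omega\le\omega+o(1)$ outside probability $n^{-\eta}$, for some $\eta>0$.

Now let $c'>\frac12$, and choose $s,v,v'$ with $|K_s|>v>v'>1/(2c')$. Put $R=N(s)=n^{o(1)}$. The second bound in (5.6) disposes of the small clusters with $\omega=1$.

For the others, fix a square $Q$ of diameter $R$. For each integer $j\in[0,R^2]$ consider the unions $A$ of cells with

$$A^t\subset Q,\qquad|A|>t^3,\qquad j\le|A^t\setminus A|/|A|^{1/2}<j+1.$$

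If there are any, let $Z_j$ be the maximum of $(\mu(A)-|A|)/|A|^{1/2}$ over them. By (4.6), n.s. $Z_j\le(1-\delta)(j+1)-2t\sqrt v$. Since also $Z_j\le\mu(Q)$,

$$0\le EZ_j\le(1-\delta)(j+1)-2t\sqrt v+1.$$

Apply (5.2) with $b=t^{-3/2}$ and $x=2v't^2$. Outside probability $n^{-2v'c'}$,

$$Z_j\le(1+\delta)EZ_j+\sqrt{2x}+Cbx\le j-2t(\sqrt v-\sqrt{v'})+O(\sqrt t)<j.$$

Thus $\mu(A)\le|A^t|$ for all these sets. Take a union bound over $j$ and over $O(n)$ grid translates of $Q$. Then (5.5), with $\rho=R/10$, gives $\Omega\le1+Ct/R$ outside probability $n^{-\eta}$.

Both estimates transfer to the sample. By Borel–Cantelli they hold eventually along $n_j=j^p$, where $p>1/\eta$ is an integer. For $n_{j-1}<n\le n_j$,

$$\Omega_n(h_n)\le(n_j/n)\,\Omega_{n_j}(h_{n_j}),\qquad n_j/n=1+O(n^{-1/p}).$$

Since $R=n^{o(1)}$, this factor is negligible. Letting $\omega\downarrow\omega_{c'}$, $s\uparrow T_K(1/(2c'))$ and $c'\uparrow c$ gives both upper bounds on $\Omega_n(h_n)$.

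*Lower bounds.* Let $x>0$ and $1<\beta<\beta_x^+$. A translate of $\sqrt{x\log n}\,K$ contains at least $\beta x\log n$ points with probability at least $n^{-1+\eta}$, by Stirling's formula. There are $n^{1-o(1)}$ disjoint translates in $Q_n$. So one of them does so, outside probability $\exp(-n^{\eta/2})$. This proves the lower bound in (5.3).

For (5.4), let $t^2=c'\log n$ with $c'>c$, and choose $s<T_K$ with $|K_s|<1/(2c')$. The body $K_s$ gives equality in Wulff's inequality for $L_{K_s}$. Approximating it, we find a convex polygon $G$ and a number $q$ with

$$q|G|>L_{K_s}(\partial G),\qquad\tfrac12q^2|G|c'<1.$$

Put $R=t^7N(s)$, and add to $\mu$ an independent Poisson process $\mu'$ of intensity $qt/R$ on $RG$. Take $A$ from Lemma 4.3, with $\delta$ small. Given $A$, the variable $\mu'(A)$ is Poisson with mean at least $qtR(|G|-\delta)$. Hence, with probability tending to 1,

$$\bar\mu(A)+\mu'(A)\ge|A^t|+\delta tR.$$

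Let $S$ be the set of points of $\mu+\mu'$ in cells that meet $A$. Then $S^{t_0}\subset A^t$, and $|A^t|=O(R^2)$. So the following event $\mathcal F$ has probability tending to 1 for $\mu+\mu'$: within distance $CR$ of the origin there is a nonempty set $S$ of points of the process with

$$\mathrm{card}\,S\ge(1+1/R)|S^{t_0}|.$$

The relative entropy of the law of $\mu+\mu'$ with respect to that of $\mu$ is at most $\mathcal H=\frac12q^2t^2|G|$. By the entropy inequality, the probability of $\mathcal F$ for $\mu$ is at least

$$\exp\{-(1+o(1))(\mathcal H+\log2)\}\ge n^{-1+\eta}.$$

There are again $n^{1-o(1)}$ independent trials in $Q_n$. Thus a.s. $\Omega_n(h_n)\ge1+1/R$ for all large $n$. Let $s\downarrow T_K(1/(2c'))$ and $c'\downarrow c$. Q.E.D.

**THEOREM 5.2.** *Let $K$ be the unit ball of any norm $\|\cdot\|_K$ on $\mathbb R^2$. Then*

$$\lim_{n\to\infty}\frac{n^{1/2}M_n}{(\log n)^{3/4}}=\Big(\frac\alpha{2T_K}\Big)^{3/4}\quad\text{a.s.}\tag{5.7}$$

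*For a second, independent uniform sample $(Y_i)$, the same holds for $\min_\pi\max_{i\le n}\|X_i-Y_{\pi(i)}\|_K$, the minimum being over permutations, with the limit multiplied by $\sqrt2$.*

PROOF. Put $t=\tau(\log n)^{3/4}$, so that $N(s)=n^{s\tau^{4/3}/\alpha}$. A nearly sure event now fails with probability smaller than every power of $n$. This remains true given $\mu(Q_n)=n$, so Borel–Cantelli applies. Replacing $\mu$ by $\bar\mu$ moves mass by $o(t)$ only.

Suppose that $T_K\tau^{4/3}/\alpha>\frac12$. Choose $s<T_K$ with $N(s)\ge\mathrm{diam}\,Q_n$ for large $n$. By (4.8), $\bar\mu(A)\le|A^t\cap Q_n|$ for every closed $A\subset Q_n$. By Strassen's theorem [15], this is equivalent to the existence of a coupling supported on $\{y-x\in tK\}$. So the limsup in (5.7) is at most $\tau$.

Suppose instead that $(T_K+s')\tau^{4/3}/\alpha<\frac12$ for some $s'>0$. Put $\varepsilon=\frac14(\frac43s')^{3/4}$. Choose $s<T_K$ so that $K_s$ lies in the centered disc of radius $\varepsilon$. Let $R=t^7N(s+s')=o(\sqrt n)$.

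By Lemma 2.1 and (2.8), n.s. there is a path from the center of $Q_n$ with length $R$, at most $N(s')$ edges, and $W\ge3\varepsilon tR$. Close it by its chord, which at most doubles its length. Replace each edge using Theorem 1.1(b), with $\delta=\varepsilon/4$. We obtain a closed path $\gamma$ in $Q_n$ with $L(\gamma)=O(R)$ and $\#\gamma\le2R/t^7$. By (4.2),

$$V(\gamma)\ge tL_K(\gamma)+\varepsilon tR/3.\tag{5.8}$$

A coupling of $\bar\mu$ and Lebesgue measure on $Q_n$ supported on $\{y-x\in tK\}$ would give $V(\gamma)\le tL_K(\gamma)+o(tR)$, by (4.9). This contradicts (5.8), so the liminf is at least $\tau$.

For two samples use independent Poisson processes $\mu,\nu$, and let $\zeta$ be the density of $(\bar\mu-\bar\nu)/\sqrt2$. The corresponding combination of white noises is again a white noise. Hence Lemma 4.1 holds with its bounds multiplied by $\sqrt2$, and Lemma 4.2 and (5.8) follow as before. Conditioning on both totals costs a factor $O(n)$, and the density of $\bar\nu$ is $1+o(1)$ uniformly.

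Put $t'=\sqrt2\,t$. In the first case apply Lemma 4.2(c) to (4.5) with $t'$ in place of $t$. This gives $\bar\mu(A)\le\bar\nu(A^{t'}\cap Q_n)$. In the second case, a coupling of range $t'K$ would give $\sqrt2\,V(\gamma)\le t'L_K(\gamma)+o(tR)$, again contradicting (5.8). Birkhoff's theorem converts couplings of the two samples into permutations. Q.E.D.

**COROLLARY 5.1.** *For an ellipse of area 1 and $c>\frac12$, the limit in (5.4) equals*

$$\frac3{4\alpha\pi^{2/3}}\big(c^{2/3}-2^{-2/3}\big).$$

*For every norm, the limit in (5.7) is at most $(2\alpha/3)^{3/4}(\pi/|K|)^{1/2}$, with equality exactly when $K$ is an ellipse.*

PROOF. By (3.1), $\frac d{ds}|K_s|=-\int_0^{2\pi}\varrho_{K_s}^{2/3}$. Blaschke's affine isoperimetric inequality bounds this integral by $2\pi^{2/3}|K_s|^{1/3}$, with equality only for ellipses. So $|K_s|^{2/3}$ decreases at rate at most $\frac43\pi^{2/3}$, and at exactly that rate for ellipses. Hence $T_K\ge\frac34(|K|/\pi)^{2/3}$. Equality forces every $K_s$, and therefore $K$, to be an ellipse. Q.E.D.

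## REFERENCES

[1] Alvarez, L., Guichard, F., Lions, P.-L. & Morel, J.-M.: Axioms and fundamental equations of image processing. *Arch. Rational Mech. Anal. 123*, 199–257 (1993).

[2] Andrews, B.: Contraction of convex hypersurfaces by their affine normal. *J. Differential Geom. 43*, 207–230 (1996).

[3] Armegioiu, V., Goldman, M., Grotto, F. & Trevisan, D.: Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717 (2026).

[4] Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris 334*, 495–500 (2002).

[5] Calder, J. & Smart, C.K.: The limit shape of convex hull peeling. *Duke Math. J. 169*, 2079–2124 (2020).

[6] Cheng, X., Otto, F. & Palmieri, M.: Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726 (2026).

[7] Cheng, X., Otto, F., Palmieri, M. & Wachtel, A.: A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026).

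[8] Einmahl, J.H.J. & Ruymgaart, F.H.: A strong law for the oscillation modulus of the multivariate empirical process. *Statist. Decisions 3*, 357–362 (1985).

[9] Komlós, J., Major, P. & Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete 32*, 111–131 (1975).

[10] Leighton, T. & Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica 9*, 161–187 (1989).

[11] Mason, D.M., Shorack, G.R. & Wellner, J.A.: Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete 65*, 83–97 (1983).

[12] Otto, F., Palmieri, M. & Wagner, C.: On minimizing curves in a Brownian potential. Preprint (2025).

[13] Sapiro, G. & Tannenbaum, A.: On affine plane curve evolution. *J. Funct. Anal. 119*, 79–120 (1994).

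[14] Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. *Combinatorica 6*, 179–200 (1986).

[15] Strassen, V.: The existence of probability measures with given marginals. *Ann. Math. Statist. 36*, 423–439 (1965).
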